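\documentclass[a4paper,11pt]{article}
\usepackage[textwidth=151mm,hcentering,vmargin={24mm,30mm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{noitemsep,topsep=2pt,parsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\GF}{\mathrm{GNN[F]}}
\newcommand{\GR}{\mathrm{GNN}[\mathbb{R}]}
\newcommand{\FIN}{\mathrm{FIN}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\ins}[1]{\mathsf{#1}}

\title{Graph neural networks with floats,\\ the $\mu$-calculus and one missed round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study recurrent graph neural networks with floats and fixed point acceptance on finite directed graphs, and show that their power depends on exact timing. If all nodes update in every round, randomised networks decide every property of the graded modal $\mu$-calculus with probability one, and deterministic networks express a property outside its alternation-free fragment. If nodes may start late and each may then miss one round, the latter property needs $\Theta(\log n)$ bits per node on $n$-node graphs, even with randomness, although reals still express it. Under such timing, floats can decide whether all infinite walks lie in a given $\omega$-regular language exactly when that language has a deterministic B\"uchi automaton.
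\end{abstract}

\section{Introduction}

A recurrent graph neural network (GNN) repeats one layer indefinitely: in each round, every node combines its feature vector with an aggregate of the vectors of its successors. The vectors consist of reals ($\GR$) or of floating-point numbers of a fixed format ($\GF$). Ahvonen, Heiman, Kuusisto and Lutz \cite{AHKL} proved that the two kinds express the same properties of monadic second-order logic (MSO) when a node accepts by visiting an accepting vector once. Ahvonen, Heiman and Kuusisto \cite{AHK} gave a second proof and went on to \emph{fixed point acceptance}, where a node accepts by settling in an accepting vector. They suggest that floats then suffice for the whole graded modal $\mu$-calculus. This requires computing nested fixed points with constant memory, one-way messages and no signal that an inner iteration has finished.

We examine this question on finite directed graphs and obtain four main results.
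\begin{enumerate}
\item If nodes update in every round once started, \emph{randomised} $\GF$s decide the whole graded $\mu$-calculus with probability one (Theorem~\ref{thm:random}). For set-based aggregation, they thus match reals in restriction to MSO (Corollary~\ref{cor:mso}).
\item With the usual synchronous semantics, a \emph{deterministic} $\GF$ expresses a $\mu$-calculus property that is not alternation-free (Theorem~\ref{thm:det}).
\item If nodes may start late and each may miss \emph{one} round, that same property requires $\Theta(\log n)$ bits per node, with or without randomness (Theorem~\ref{thm:lower}). Reals express it under all timings, so here they are stronger than floats within MSO.
\item Under this timing, every universal $\omega$-regular path property takes either $O(1)$ or $\Theta(\log n)$ bits to decide. The constant case is precisely that of deterministic B\"uchi languages (Theorem~\ref{thm:dichotomy}).
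\end{enumerate}
We do not settle whether deterministic synchronous $\GF$s express the whole $\mu$-calculus. We do show that the carefree networks in the last theorem of \cite{AHK} are insufficient on finite graphs (Proposition~\ref{prop:carefree}).

Networks with reals are known to express the graded $\mu$-calculus using arbitrary functions \cite{PTK}, or unbounded counters and a global halting condition \cite{BVVV}; see the survey \cite{KL}. Bonet \cite{Bonet} characterises a restricted class of converging networks by Boolean combinations of reachability and safety properties. Reiter \cite{Reiter} characterises quasi-acyclic asynchronous automata, accepting by a single visit, by the least fixed point fragment. Our timing assumptions are variants of partial asynchrony \cite{BT}, which was studied for GNNs in \cite{Hogwild}. The proofs borrow the firing squad \cite{Waksman}, the shifting of executions \cite{LL} and reset waves \cite{APV}.

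\section{Preliminaries}

A \textbf{graph} is a finite Kripke model $M=(W,R,V)$ over a finite set $\Pi$ of proposition symbols. Self-loops are allowed. If $(v,u)\in R$, then $u$ is a \textbf{successor} of $v$. A \textbf{$p$-node} is a node where $p$ is true, and a \textbf{property} is a class of pointed graphs. Multisets are written with double brackets, and $[k]=\{1,\dots,k\}$.

\subsection{Logics}

Formulae of the \textbf{graded modal $\mu$-calculus} \cite{KSV} are given by
\[
\varphi::=p\mid\neg p\mid X\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\Diamond_{\ge k}\varphi\mid\Box_{<k}\varphi\mid\mu X.\varphi\mid\nu X.\varphi .
\]
Here $\Diamond_{\ge k}\varphi$ says that at least $k$ successors satisfy $\varphi$, and $\Box_{<k}\varphi$ that fewer than $k$ falsify it. The \textbf{modal $\mu$-calculus} uses only $\Diamond=\Diamond_{\ge1}$ and $\Box=\Box_{<1}$.

A \textbf{system} is a finite list of equations $X=\theta_X$, where $\theta_X$ is a positive Boolean combination of input literals, variables $Y$, and expressions $\Diamond_{\ge k}Y$ and $\Box_{<k}Y$. It is interpreted by its least solution. We use the standard description of the \textbf{alternation-free} fragment: its properties are defined by finite sequences of systems, each taking as inputs the labels and the solutions of the earlier ones.

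Two properties will be central. A node has $\FIN$ if no cycle through a $p$-node is reachable from it, that is, if every infinite walk from it meets $p$ finitely often. It has $\FIN_1$ if, in addition, every reachable node has at most one successor without $p$. Thus
\[
\FIN=\mu X.\nu Y.\Box\bigl((p\land X)\lor(\neg p\land Y)\bigr),
\qquad
\FIN_1=\FIN\land\nu Z.(\Box_{<2}\,p\land\Box Z),
\]
and both are MSO-definable.

\subsection{Automata and networks over reals and floats}

A \textbf{counting message passing automaton} (or just automaton) is a tuple $(Q,\pi,\delta,F)$. The function $\pi$ maps each label to an initial state in $Q$, the function $\delta$ maps a state and a finite multiset of states to a state, and $F\subseteq Q$ contains the accepting states. The automaton is \textbf{finite} if $Q$ is, and it then uses $\lceil\log_2|Q|\rceil$ \textbf{bits per node}. It is \textbf{$k$-bounded} if capping all multiplicities at $k$ does not change $\delta$, and \textbf{set-based} if it is $1$-bounded. In a \textbf{randomised} automaton, $\delta$ returns a nonempty finite set, from which the next state is drawn uniformly and independently. Automata are deterministic unless stated otherwise.

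As in \cite{AHK}, a $\GR$ is an automaton with $Q=\mathbb R^d$ and $\delta(x,N)=\mathrm{COM}(x,\mathrm{AGG}(N))$, for arbitrary functions COM and AGG. A $\GF$ uses a finite floating-point system and bounded aggregation instead. We identify $\GF$s with bounded finite automata, randomised or not. Indeed, such an automaton becomes a $\GF$ with the same runs if states are encoded by unit vectors, AGG returns the capped multiplicities, and COM applies $\delta$.

\subsection{Notions on timing and acceptance}

A \textbf{schedule} assigns to each node an infinite set of rounds $t\ge1$ in which it is \textbf{active}. It is
\begin{itemize}
\item \textbf{lockstep} if every node is active in every round;
\item \textbf{staggered} if every node is active in every round after its first activation;
\item \textbf{one-miss} if every node is inactive in at most one round after its first activation;
\item \textbf{$B$-bounded} if consecutive activations of each node are at most $B$ rounds apart.
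\end{itemize}
Lockstep is the usual semantics. The other classes allow arbitrary starting times, and one-miss schedules are $2$-bounded. A \textbf{run} starts with $g_0(v)=\pi(V(v))$ and continues by
\[
g_t(v)=\delta\bigl(g_{t-1}(v),\ms{g_{t-1}(u)\mid(v,u)\in R}\bigr)
\]
if $v$ is active in round $t$, and by $g_t(v)=g_{t-1}(v)$ otherwise.

A node \textbf{converges} if its state is eventually constant, and it is \textbf{fixed point accepted} if that state is in $F$. An automaton \textbf{expresses} a property under a class of schedules if, for all graphs and all such schedules, exactly the nodes with the property are fixed point accepted. It \textbf{decides} the property if, moreover, all nodes converge. For randomised automata, these conditions must hold with probability one.

A configuration is \textbf{absorbing} if no node can change its state in it. For a finite automaton, the event that all nodes converge to a non-absorbing configuration has probability zero.

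\section{Floats with exact timing}

This section proves the following two theorems.

\begin{theorem}\label{thm:random}
Every property definable in the graded modal $\mu$-calculus is decided under staggered schedules by a randomised $\GF$. For the modal $\mu$-calculus, the network can be set-based.
\end{theorem}

\begin{theorem}\label{thm:det}
A deterministic $\GF$ expresses $\FIN_1$ in lockstep. This property is not alternation-free over finite graphs.
\end{theorem}

\subsection{An informal strategy}

A node would like to rely on successors that have already finished. The danger is that, along a cycle, they have relied on the node itself. Both constructions exclude this by ensuring that finishing times never increase along an edge. The nodes of a cycle then have to finish simultaneously.

The randomised network achieves this by chance. Nodes guess the instructions of a model checking program and verify that each unfinished successor guesses the same instruction in the same round. The deterministic network uses the fact that, under $\FIN_1$, cycles without $p$ are disjoint rings, on which it can run firing squads. We first develop the program and the ring protocol separately.

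\subsection{Auxiliary results}

Fix a closed formula $\varphi$ that binds each variable once. We distinguish different occurrences of a subformula, except that occurrences of the same variable are identified. Let $\psi^*$ be the closed formula obtained from a subformula $\psi$ by repeatedly replacing free variables with the subformulae binding them. Give each node a one-bit register $r_\psi$ for every $\psi$. A node is \textbf{correct} if each $r_\psi$ holds the truth value of $\psi^*$ there.

If $\psi$ is neither a variable nor a fixed point, the instruction $\ins{set}_\psi$ computes $r_\psi$ in the obvious way from the label and the registers of the immediate subformulae. For modalities it reads the registers of the successors. If $\psi$ is $\mu X.\theta$ or $\nu X.\theta$, there are three instructions:
\begin{itemize}
\item $\ins{init}_X$ sets $r_X$ to $0$ for $\mu$ and to $1$ for $\nu$;
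\item $\ins{next}_X$ sets $r_X:=r_\theta$;
\item $\ins{exit}_X$ sets $r_\psi:=r_X$, and is \textbf{permitted} only if $r_X=r_\theta$ at the node.
\end{itemize}
All other instructions are always permitted. Define regular languages of instructions by
\[
L_X=\{\varepsilon\},\qquad
L_{\mu X.\theta}=L_{\nu X.\theta}=\ins{init}_X\,L_\theta\,(\ins{next}_X\,L_\theta)^*\,\ins{exit}_X .
\]
For other $\psi$, let $L_\psi$ be the concatenation of the languages of its immediate subformulae, followed by $\ins{set}_\psi$. A word is \textbf{successful} on a set $U$ of nodes if, when all nodes of $U$ execute it simultaneously, every instruction is permitted at all of them.

\begin{lemma}\label{lem:program}
Suppose that every successor of a node in $U$ lies in $U$ or stays correct. Then some word of $L_\varphi$ is successful on $U$, and every successful word of $L_\varphi$ leaves all nodes of $U$ correct.
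\end{lemma}

\begin{proof}
For an assignment $\rho$ of subsets of $U$ to the variables, define $\sem\psi_\rho\subseteq U$ as usual, with one exception: under a modality with argument $\chi$, a successor outside $U$ counts as satisfying $\chi$ iff it satisfies $\chi^*$.

Suppose that the variable registers hold $\rho$. By induction on $\psi$, a successful word of $L_\psi$ exists, and every such word preserves the registers of the free variables and ends with $r_\psi$ representing $\sem\psi_\rho$. In the fixed point case, the word performs the monotone iteration from $\emptyset$ or $U$, and $\ins{exit}_X$ is permitted throughout $U$ exactly when that iteration has stabilised. The last pass through each loop uses the final value of its variable. Hence a successful word of $L_\varphi$ leaves $\sem\psi_{\rho^*}$ in every $r_\psi$, where $\rho^*$ gives each variable, outermost first, the value of its binding subformula.

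Now use the usual evaluation game for $\varphi$ \cite{EJ,KSV}. At a graded modality, one player selects $k$ successors and the other selects one of them. The verifier wins from $(v,\psi)$ iff $v$ satisfies $\psi^*$. Likewise, $v\in\sem\psi_{\rho^*}$ iff she wins the variant in which a play stops on leaving $U$ and is awarded to the true winner of its last position. A winning strategy for either player in the full game visits only positions won by that player, so it also wins the variant. Thus the two games have the same winners.
\end{proof}

For the ring protocol we need a solution to the \textbf{firing squad problem} \cite{Waksman}. This is a finite-state rule for a line of cells, each reading its two neighbours or an end marker. A quiescent cell without non-quiescent neighbours stays quiescent. If the rightmost cell starts as the \emph{general} and all others are quiescent, then all cells first enter the \emph{firing} state at one and the same later step. This holds for every length; a one-cell line can be handled separately.

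\begin{lemma}\label{lem:ring}
There are a finite set $C$, a \textbf{blank} $0\in C$, a \textbf{seed} $*\in C\setminus\{0\}$ and a rule $\Phi\colon C^3\to C$, read as $\Phi(\text{left},\text{self},\text{right})$, such that:
\begin{enumerate}
\item $\Phi(0,0,c)=0$ for all $c$;
\item $\Phi(a,b,0)\ne0$ whenever $b\ne0$;
\item if an initially blank ring of at least two cells evolves under $\Phi$, and finitely often a blank is replaced by a seed between steps, then the ring is eventually blank forever.
\end{enumerate}
\end{lemma}

\begin{proof}
Non-blank cells form \emph{blocks} of consecutive cells with marked ends. The right end is the \emph{head}. A block can run a firing squad between its ends, with the head as general. We use two copies of the squad, called the \emph{probe} and the \emph{eraser}, which share only the quiescent state. Outside squads, all cells of the block are quiescent and its head is \emph{growing} or \emph{waiting}. A seed is a one-cell growing block. The rules are as follows.
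\begin{itemize}
\item A growing head extends its block by one cell if its right neighbour is blank. Otherwise it starts a probe.
\item When a probe fires, the other cells become quiescent and the head acts as a waiting head in that same step.
\item A waiting head starts an eraser if its right neighbour is in the firing state of a probe. It becomes growing if that neighbour is blank, and otherwise keeps waiting.
\item A cell in the firing state of an eraser becomes blank if its right neighbour is non-blank. Otherwise it becomes a seed.
\end{itemize}
In unspecified cases a cell keeps its state. Claims 1 and 2 are immediate. Note that an eraser either removes its block or reduces it to a seed.

We show that, between the start and the end of any eraser, some block is removed. We use induction on the duration of the eraser. Suppose that a block $Z$ starts an eraser on seeing the block $Z'$ to its right fire a probe. If $Z$ is not removed, then the first cell of $Z'$ has become blank by the time $Z$ fires. So an eraser of $Z'$ fired strictly earlier. It started no earlier than that of $Z$, because $Z'$ was still firing its probe. The induction hypothesis applies to this shorter eraser.

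Only the finitely many inserted seeds increase the number of blocks. Hence there are finitely many removals, and so finitely many erasers. Afterwards no cell becomes blank, while every waiting head that resumes growing fills a blank. Eventually, therefore, all heads wait forever next to non-blank cells.

If a block remains, the remaining blocks cover the ring. Choose one, $Z'$, whose last probe fired latest, say at time $t$. Let $Z$ be the block on its left, possibly $Z'$ itself. The last probe of $Z$ fired no later than $t$, and the head of $Z$ has acted as a waiting head ever since. It therefore started an eraser on seeing $Z'$ at time $t$, a contradiction.
\end{proof}

\subsection{Expressing the \texorpdfstring{$\mu$}{mu}-calculus with randomised automata}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Add an instruction $\ins{begin}$ that clears the registers and an instruction $\ins{end}$ that does nothing. Let $L=\ins{begin}\,L_\varphi\,\ins{end}$. A node stores its label and registers, and is \emph{idle}, \emph{busy} or \emph{done}. A busy node also stores its last instruction and the state of a finite word automaton for $L$. All nodes are initially idle. The possible transitions are these.
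\begin{itemize}
\item An idle node may stay idle, or execute $\ins{begin}$ and become busy.
\item A busy node may always become idle. If each successor is either done or busy with the same last instruction as the node, it has further options. After $\ins{end}$ it may become done. Otherwise it may execute any permitted instruction that keeps its word a prefix of a word in $L$.
\item A done node keeps its state if all its successors are done, and otherwise becomes idle.
\end{itemize}
The accepting states are the done states with $r_\varphi=1$. The automaton is finite and bounded, and it is set-based if all grades in $\varphi$ are $1$.

\emph{Claim: in any round $t$ of any run, every successor-closed set $D$ of done nodes consists of correct nodes.}
For $v\in D$, let $s(v)$ be the last round up to $t$ in which $v$ executed $\ins{begin}$. Let $u$ be a successor of $v$. The checks made by $v$, together with $u\in D$, show that $u$ is never idle in rounds $s(v),\dots,t$. There are two cases.

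If $u$ is done in round $s(v)$, it keeps its state until round $t$, and $s(u)<s(v)$. Otherwise $u$ also executes $\ins{begin}$ in round $s(v)$, so $s(u)=s(v)$. While busy, $u$ executes the same instructions as $v$, and it can become done only after $\ins{end}$. Thus both nodes execute the same word in the same rounds.

We now use induction on $s(v)$. Let $U$ contain the nodes reachable from $v$ through nodes with the same value of $s$. They execute a common successful word. Their successors outside $U$ keep their registers during this execution and are correct by induction. Lemma~\ref{lem:program} proves the claim.

Once all nodes have started, the configurations form a finite Markov chain. From any reachable configuration, let all idle and busy nodes choose to be idle for $|W|+1$ rounds. Then no node is busy, and the set of done nodes is successor-closed, hence correct. Next, let all idle nodes simultaneously execute $\ins{begin}$, a successful word given by Lemma~\ref{lem:program}, and $\ins{end}$, and then become done. So a configuration in which all nodes are done is always reachable. Such configurations are absorbing, and one of them is therefore reached with probability one. It is correct by the claim.
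\end{proof}

The expected convergence time of this construction may be exponential. To relate it to MSO, we use the theorem of Colcombet, Doumane and Kuperberg \cite{CDK}: over finite graphs, the bisimulation-invariant MSO properties are exactly those of the modal $\mu$-calculus.

\begin{corollary}\label{cor:mso}
An MSO property is decided in lockstep by a randomised set-based $\GF$ iff it is definable in the modal $\mu$-calculus. This includes every MSO property defined in lockstep by a set-based $\GR$, under any acceptance condition on the state sequence of the node.
\end{corollary}

\begin{proof}
A set-based $\GR$ gives bisimilar nodes identical state sequences, so its property is bisimulation-invariant. A property decided by a randomised set-based $\GF$ is invariant as well. Indeed, take a finite run on the bisimulation quotient of a graph that ends in an absorbing configuration. It lifts to a run of positive probability on the graph itself, again ending in an absorbing configuration, so the answers agree. Now apply \cite{CDK} and Theorem~\ref{thm:random}.
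\end{proof}

\subsection{Expressing alternation with deterministic automata}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We use the familiar simulation of a two-way cellular automaton by a one-way one, in which the cells drift with the messages. Each node stores its label and a pair $(c,d)\in C^2$, with $C$ as in Lemma~\ref{lem:ring}. Initially, $p$-nodes hold $(0,*)$ and all others hold $(0,0)$. A node is \emph{quiet} if it holds $(0,0)$, and the quiet states are accepting.

In each round, let $(a,b)$ be the pair of the node's successor without $p$ if there is exactly one, and let $(a,b)=(0,0)$ otherwise. The node computes
\[
\bigl(\Phi(a,b,c),\ \Phi(b,c,d)\bigr).
\]
It is \emph{disturbed} if it has a non-quiet $p$-successor or at least two successors without $p$. A disturbed node replaces the second entry of its new pair by $*$ if that entry is blank. This is a $2$-bounded finite automaton.

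Suppose that $v$ has $\FIN_1$. We show that $v$ is eventually quiet forever, by induction on the maximum number of $p$-nodes after the first position of a walk from $v$. Follow the unique successors without $p$ from $v$. By induction, the nodes on this sequence are eventually never disturbed. If the sequence enters a cycle, the pairs on the cycle form a ring, in which each node has its successor on the left. One round applies $\Phi$ to this ring, rotates it by one cell and possibly inserts seeds. By Lemma~\ref{lem:ring}(3), the cycle becomes quiet forever. By Lemma~\ref{lem:ring}(1), an undisturbed node that keeps receiving $(0,0)$ is quiet after two rounds. Working backwards from the cycle, or from the last node of the sequence, shows that $v$ is fixed point accepted.

For the converse, let $\tau(v)$ be the supremum of the rounds in which $v$ is not quiet, or $-1$ if there are none. If $v$ has two successors without $p$, then $\tau(v)=\infty$. If $u$ is a $p$-successor of $v$, then $\tau(u)\ge0$ and $\tau(v)\ge\tau(u)+1$.

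If $u$ is the unique successor of $v$ without $p$, we claim that $\tau(v)\ge\tau(u)$. Suppose that $u$ is not quiet in round $t$. By Lemma~\ref{lem:ring}(2), its second entry is non-blank in a round $t'\in\{t,t+1\}$. If $v$ is quiet in round $t'$, the same property makes its first entry non-blank in round $t'+1$. This proves the claim.

It follows that $\tau=\infty$ on every cycle through a $p$-node, and that the value $\infty$ passes to predecessors. Hence no node without $\FIN_1$ is fixed point accepted.

Finally, $\FIN_1$ is not alternation-free by Theorem~\ref{thm:lower} and Lemma~\ref{lem:af} below, whose proofs do not use the present theorem.
\end{proof}

An automaton is \textbf{quasi-acyclic} if no node ever returns to a state it has left. The carefree automata of \cite{AHK} are quasi-acyclic by definition.

\begin{proposition}\label{prop:carefree}
No quasi-acyclic finite automaton expresses $\FIN_1$ in lockstep.
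\end{proposition}

\begin{proof}
All runs of such an automaton converge. Consider graphs in which every node has exactly one successor, viewed as ultimately periodic words. On the word without $p$, the first node is accepting in some round $t_0$. Keep positions $0,\dots,t_0$ and make $p$ true afterwards. The run at the first node is unchanged up to round $t_0$, and is non-accepting in some round $t_1>t_0$. Now keep positions $0,\dots,t_1$ and make $p$ false afterwards, and so on. This yields arbitrarily many state changes in one run, which is impossible.
\end{proof}

\section{Floats with one missed round}

We now pass from staggered to one-miss schedules and prove two theorems.

\begin{theorem}\label{thm:lower}
Let $P$ be $\FIN$ or $\FIN_1$. If a possibly randomised automaton with $q$ states expresses $P$ under one-miss schedules on all graphs with at most $n$ nodes, then $n<5q^3$. Conversely, $O(n)$ states suffice on these graphs, and a single $\GR$ expresses $P$ on all graphs under all schedules.
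\end{theorem}

For an $\omega$-regular language $K$ over the labels, let $\forall K$ be the property that the label sequence of every infinite walk from the node lies in $K$. These properties include the model checking of any formula of linear temporal logic.

\begin{theorem}\label{thm:dichotomy}
If $K$ is recognised by a deterministic B\"uchi automaton, then for every $B$ a deterministic $\GF$ decides $\forall K$ under $B$-bounded schedules. Otherwise, deciding $\forall K$ under one-miss schedules on graphs with at most $n$ nodes takes $\Theta(\log n)$ bits per node, with or without randomness.
\end{theorem}

\subsection{An informal strategy}

For the lower bound, we unroll a self-loop into a long path ending in a loop. Each node on the path misses one round, one step earlier in its computation than its predecessor does. No node can tell its successor from a self-loop, yet the starting times drift along the path. The near end can therefore finish before the far end starts, and we feed its answer back to the far end.

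For the positive part, we recompute a least fixed point whenever its input changes. A change launches a reset wave. We make such waves lengthen at every edge while their length stays bounded on each graph, so they die out.

\subsection{Lower bounds}

Given integers $s\ge0$ and $q\ge1$, the \textbf{sliding schedule} for nodes $u_0,\dots,u_N$ puts the $\ell$th activation of $u_m$ in round
\[
a(m,\ell)=s+\ell+\left\lfloor\frac{m+\ell-1}{q}\right\rfloor
\qquad(1\le\ell\le q+1),
\]
and activates $u_m$ in every later round.

\begin{lemma}\label{lem:slide}
The sliding schedule is one-miss. The first $q$ activations of $u_0$ are in rounds $s+1,\dots,s+q$, and $u_N$ starts in round $s+1+\lfloor N/q\rfloor$. Before the round of the $\ell$th activation of $u_m$, the node $u_{m+1}$ has been active exactly $\ell-1$ times if $\ell\le q+1$, and at least $q$ times otherwise.
\end{lemma}

\begin{proof}
The floor increases exactly once as $\ell$ runs from $1$ to $q+1$. The second assertion is immediate. For the third, $a(m+1,\ell)\ge a(m,\ell)$ for $\ell\le q+1$, and $a(m+1,\ell-1)=a(m,\ell)-1$ for $2\le\ell\le q+1$.
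\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $n\ge5q^3$. Let $M$ have $p$-nodes $x_0,\dots,x_q$ and further nodes $w_1,\dots,w_q$ without $p$, with edges
\[
x_i\to w_i,\qquad w_i\to w_i,\qquad w_i\to x_{i-1}\qquad(i\in[q]).
\]
Every node has $P$. Number the nodes from $0$ in the order $x_0,w_1,x_1,w_2,\dots$, and let node number $r$ be active from round $rq+1$ onwards.

Assume that, with positive probability, the nodes preceding number $r$ have by round $rq$ reached given states that they cannot leave. Conditioned on this, node $r$ follows a Markov chain on $q$ states, which converges with probability one because the node has $P$. So it can reach, within $q$ activations, a state that it cannot leave. Choosing such a sequence for each node in turn gives a run of positive probability. All its final states must be accepting.

Let $c_i$ be the final state of $x_i$, and choose $i<j$ with $c_i=c_j$. Let $y_\ell$ be the state of $w_{i+1}$ after $\ell$ activations. The step to $y_\ell$ is made from $y_{\ell-1}$ on the multiset $\ms{y_{\ell-1},c_i}$, and $y_\ell=y_q$ for $\ell\ge q$.

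Put $N=2q^3$. Form $M'$ by replacing $w_{i+1}$ with nodes $u_0,\dots,u_N$ without $p$, with edges
\[
x_{i+1}\to u_0,\qquad
u_m\to u_{m+1},\ \ u_m\to x_i\ \ (m<N),\qquad
u_N\to u_N,\ \ u_N\to x_j .
\]
The graph $M'$ has $2q^3+2q+1\le n$ nodes. The $p$-node $x_j$ lies on a cycle, so it does not have $P$. Give the new nodes the sliding schedule with $s=(2i+1)q$, and keep the schedules of the old nodes.

We claim that the following is a possible run: the old nodes behave as before, and each $u_m$ is in state $y_\ell$ after $\ell$ activations. We check it by induction on rounds.
\begin{itemize}
\item The node $u_0$ reaches $y_q$ by round $s+q$, as $w_{i+1}$ did. So the old nodes receive the same multisets as before.
\item For $m<N$, Lemma~\ref{lem:slide} shows that $u_m$ receives $\ms{y_{\ell-1},c_i}$ at its $\ell$th activation.
\item The node $u_N$ starts in round $s+1+2q^2>(2j+1)q$, after $x_j$ has reached $c_j=c_i$. So it also receives $\ms{y_{\ell-1},c_i}$ at its $\ell$th activation.
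\end{itemize}
This run reaches an absorbing configuration in finitely many rounds, and so has positive probability. It fixed point accepts $x_j$, a contradiction.

For the upper bounds, each node keeps its label and a counter $h(v)$, initially $0$. When active, it sets $h(v)$ to the maximum of its old value and $b+\max_u h(u)$. Here $u$ ranges over the successors, $\max\emptyset=0$, and $b$ is $1$ at $p$-nodes and $0$ elsewhere. For $\FIN_1$, a node with at least two successors without $p$ then adds $1$. Under every schedule, the counter is non-decreasing. It stays at most $|W|$ if the node has $P$, and tends to infinity otherwise. Declaring all vectors accepting gives the $\GR$. Capping the counter at $n+1$ and accepting the smaller values gives $O(n)$ states.
\end{proof}

For deterministic $\GF$s and $\FIN$, changing the acceptance condition does not help.

\begin{proposition}\label{prop:any}
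For every deterministic $\GF$, there are two graphs that differ in one edge and have identical runs under a common one-miss schedule, although some node has $\FIN$ in only one of them.
\end{proposition}

\begin{proof}
Let the automaton be $k$-bounded, $k\ge1$, with $q$ states. For $S\subseteq Q$, let $kS$ be the multiset with $k$ copies of each element of $S$. Define
\[
y_0=\pi(\emptyset),\quad y_{\ell+1}=\delta(y_\ell,kS+\ms{y_\ell}),
\qquad
z_0=\pi(\{p\}),\quad z_{\ell+1}=\delta(z_\ell,kS).
\]
Both sequences are periodic from index $q$ on, with period at most $q$. Let $S^+=S\cup\{y_\ell,z_\ell\mid\ell\ge q\}$.

Call $S$ \emph{displayed} if there are a graph without cycles through $p$-nodes, a staggered schedule, a node set $H$ and a round $s$ such that, from round $s$ on, the multiset of states in $H$, capped at $k$, is $kS$. The empty set is displayed. If $S$ is displayed, so is $S^+$. To see this, add for each $j\in[q]$ exactly $k$ $p$-nodes and $k$ nodes without $p$, the latter with self-loops. Give them edges to all of $H$, start them in round $s+j$, and add them to the displayed set of nodes. Their starting times cover every phase of both periods. Hence some displayed $S$ satisfies $S^+=S$.

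To a graph displaying this $S$, add a $p$-node $z$ and nodes $u_0,\dots,u_N$ without $p$, where $N=2q^2$. Give them all edges to all of $H$, and add $z\to u_0\to\dots\to u_N\to u_N$. Use the sliding schedule for the $u_m$, and activate $z$ from round $s+q+1$ on.

For these nodes, an additional successor with its state in $S$ is invisible. By Lemma~\ref{lem:slide}, each $u_m$ therefore follows $(y_\ell)$. The node $z$ follows $(z_\ell)$ and stays in $S$ from round $s+2q$ on, which is before $u_N$ starts. Adding the edge $u_N\to z$ thus preserves the run, but puts $z$ on a cycle.
\end{proof}

\subsection{The properties that survive}

\begin{lemma}\label{lem:af}
For every $B$, every alternation-free property is decided under $B$-bounded schedules by a deterministic $\GF$.
\end{lemma}

\begin{proof}
It suffices to handle one system whose input at each node may change finitely often. We construct an automaton that converges to the least solution for the final inputs. A sequence of systems is then handled by the product of these automata, each component reading its input from the label and the earlier components at the same node.

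The states are $\ins{wait}$, $\ins{hold}$, $\ins{count}_i$ for $i\in[2B]$, and $\ins{ready}(I,A)$, where $I$ is an input and $A$ is the set of variables currently held true. Nodes that are not ready hold no variable true. A node is \emph{alarmed} in $\ins{hold}$ and in all $\ins{count}_i$. It is \emph{releasing} in $\ins{count}_i$ with $i>B$. All nodes start in $\ins{wait}$, and an active node acts as follows.
\begin{itemize}
\item In $\ins{wait}$, if no successor is alarmed, it enters $\ins{ready}(I,\emptyset)$ with its current input $I$.
\item In $\ins{ready}(I,A)$, it enters $\ins{count}_1$ if its input differs from $I$ or a successor is releasing. Failing that, it enters $\ins{hold}$ if a successor is alarmed. Otherwise it adds to $A$ every $X$ for which $\theta_X$ is currently true.
\item In $\ins{hold}$, it enters $\ins{count}_1$ if a successor is releasing.
\item It passes from $\ins{count}_i$ to $\ins{count}_{i+1}$ for $i<2B$, and from $\ins{count}_{2B}$ to $\ins{wait}$.
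\end{itemize}
An \emph{alarm} $\alpha$ is a maximal interval of rounds in which a given node is alarmed. Let $s(\alpha)$ be its first round and $e(\alpha)$ its first releasing round, and call $e(\alpha)-s(\alpha)$ its \emph{length}. Each half of the count lasts between $B$ and $B^2$ rounds. Let $n=|W|$.

\emph{Every alarm has length at most $2nB^2$.}
If $\alpha$ begins in $\ins{hold}$, some successor has an alarm $\beta$ with $s(\beta)<s(\alpha)\le e(\beta)$. The release of $\beta$ lasts long enough to be read, so $e(\alpha)\le e(\beta)+2B^2$. Fix a round $t$. At most $n$ alarms have begun but are not yet releasing in round $t$; order them by their first rounds. One that is counting releases by round $t+B^2$. For one that is holding, the corresponding $\beta$ has $e(\beta)\le t$ or occurs earlier in the order. By induction, the $j$th alarm releases by round $t+2jB^2$. Now take $t=s(\alpha)$.

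\emph{There are finitely many alarms.}
Only finitely many are caused by a changed input. Any other alarm $\alpha$, at a node $v$, enters $\ins{count}_1$ in some round $c$ because an alarm $\beta$ of a successor is releasing in round $c-1$. Call $\beta$ the parent of $\alpha$. The durations of the two halves of the count give
\[
e(\beta)+B<e(\alpha)\le e(\beta)+2B^2 .
\]
Let $t\ge s(\alpha)-B$ be the last activation of $v$ before $s(\alpha)$. It left $v$ ready, so no successor was alarmed in round $t-1$. Since $\beta$ contains the round $c-1\ge t$, we get $s(\beta)\ge t\ge s(\alpha)-B$. Thus $\alpha$ is strictly longer than its parent. After at most $2nB^2$ parent steps we therefore reach an alarm caused by an input change. The displayed upper bound now bounds all release times.

\emph{The limit is correct.}
Every node eventually stays ready, with its final input stored. The sets $A$ then increase and stabilise. The resulting assignment is closed under the equations, so it contains the least solution. Conversely, suppose that $v$, during its final ready period, reads a ready successor $u$. Then $u$ is in its own final ready period, since a later alarm at $u$ would last long enough to alarm $v$. By induction on rounds and monotonicity, every variable added in a final ready period belongs to the least solution.
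\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Write $r\cdot a$ for the transition of a deterministic word automaton from state $r$ on label $a$, and $r_0$ for its initial state.

If $K$ has a deterministic B\"uchi automaton, then $\forall K$ is alternation-free, as in \cite{KV}. Explicitly, let $X_r$ be true for accepting $r$, and let $X_r=\bigvee_a(a\land\Box X_{r\cdot a})$ otherwise. Thus $X_r$ says that every infinite walk, read from $r$, visits an accepting state. In a second system, let $Y_r=\neg X_r\lor\bigvee_a(a\land\Diamond Y_{r\cdot a})$. Then $\forall K$ is $\neg Y_{r_0}$, and Lemma~\ref{lem:af} applies.

For arbitrary $K$, take a deterministic parity automaton with $m$ states, accepting when the largest priority seen infinitely often is even. Consider its product with the graph, with edges $(v,r)\to(u,r\cdot V(v))$ for $(v,u)\in R$. The property fails at $v$ iff $(v,r_0)$ reaches a cycle whose largest priority is odd. For each odd priority $j$, run the counter for $\FIN$ from Theorem~\ref{thm:lower} on the part of the product with priorities at most $j$. Treat priority $j$ as $p$, and cap the counter at $mn+1$. One further bit per product node, computed by monotone propagation, records whether a counter at its cap is reachable. This decides $\forall K$ under all schedules with $O(\log n)$ bits per node.

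For the lower bound we use Landweber's theorem \cite{Landweber}: the language of a deterministic Muller automaton has a deterministic B\"uchi automaton iff every loop containing a reachable accepting loop is accepting. If this fails, choose a state on an accepting loop that is contained in a rejecting one. Take nonempty words $\alpha,\beta,\gamma$ such that $\alpha$ leads to this state, while $\beta$ and $\gamma$ return to it, visiting exactly the accepting and the rejecting loop, respectively. Then $\alpha$ followed by an infinite sequence of factors $\beta$ and $\gamma$ lies in $K$ iff $\gamma$ is used finitely often.

Given a graph over $\{p\}$, replace each $p$-node by a path spelling $\gamma$ and every other node by a path spelling $\beta$. Each old edge now leads from the end of one path to the start of the other. For each old node, also add a private path spelling $\alpha$ that leads to the start of its path. The first node of this private path has $\forall K$ iff the old node has $\FIN$.

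An old node can simulate its at most $c=|\alpha|+|\beta|+|\gamma|$ new nodes, all under its own schedule. So a $q$-state automaton deciding $\forall K$ on graphs with at most $n$ nodes yields one with at most $2q^c$ states deciding $\FIN$ on graphs with at most $\lfloor n/c\rfloor$ nodes. Theorem~\ref{thm:lower} gives $\log q=\Omega(\log n)$.
\end{proof}

\section{Conclusion}

On finite directed graphs, randomised networks with floats decide the whole graded $\mu$-calculus even when nodes start late. Allowing each node to miss one round as well makes logarithmic memory necessary, already for one alternation of fixed points. For universal $\omega$-regular path properties we have determined exactly when this happens. Deterministic networks with floats go beyond the alternation-free fragment in lockstep. Whether they express the whole $\mu$-calculus remains open, and by Theorem~\ref{thm:lower} any such construction must fail under some one-miss schedule.

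\end{document}
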